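# Performance without Names: A Sharp Threshold for the Wisdom of Anonymous Crowds

Claude

*Autonomous unpublished manuscript*

## Abstract

The performance constraint recovers the true answers to crowdsourced multiple-choice questions from the accuracy of each worker, even when the majority is wrong. We show that one need not know whose accuracy is whose. We study the problem in which the requester learns only how many workers obtained each score, and we determine its threshold for every crowd whose answers contain some independent noise, however biased or heterogeneous the crowd is. The threshold is set by one explicit quantity, the Poisson entropy of the expected score histogram. Above the threshold, the histogram identifies all the answers. Below it, no method gains anything from the histogram. We prove a corresponding law for arbitrary noisy versions of the histogram. With $M$ questions, $O(M)$ workers suffice when their accuracies are spread out. For every crowd, $\exp(O(M^{1/3}))$ workers suffice, and for binary questions we find the optimal constant in the exponent. As a by-product, the multiset dimension of the $M$-dimensional hypercube is $\exp(\Theta(M^{1/3}))$.

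## 1 Introduction

Statistical aggregation methods such as those of Dawid and Skene (1979) and Whitehill et al. (2009) infer the truth from agreement among workers. They can fail on difficult questions, where a plausible wrong option attracts most of the crowd. Li et al. (2020) proposed a remedy called the *performance constraint*: search for an answer key that reproduces the known accuracy of every worker. For $M$ binary questions and uniformly placed errors, their theorem states that $M\ln M$ workers determine the key, provided that some accuracy differs from $1/2$.

The price is an individual performance record for each worker. Li et al. therefore also tried a weaker input, the ranking of the workers, and they noted that privacy can restrict what a requester sees. This raises the question of how little performance information is enough. In this paper, we remove the link between workers and scores entirely. The requester sees the answer sheets and a *score histogram*, like the grade distribution published after an exam. Not even the ranking is known.

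| | Q1 | Q2 | Q3 | Q4 | Q5 | Q6 | Q7 |
|---|---|---|---|---|---|---|---|
| Worker 1 | Y | N | Y | Y | Y | N | Y |
| Worker 2 | Y | Y | N | N | Y | N | Y |
| Worker 3 | Y | Y | Y | Y | N | Y | N |
| Truth | Y | N | Y | Y | N | Y | N |

*Figure 1: Majority voting is wrong on four questions. The truth is the only key under which the three scores are 1, 4 and 6 in some order.*

Figure 1 shows that such a report can suffice. One might expect this to stop working on long tests, because exponentially many keys give score distributions of almost the same shape. Indeed, we will see that the shape says very little. The information lies in the *sampling fluctuations* of the counts. These fluctuations are almost independent for distant keys, so the histogram acts as a random checksum of the key.

We turn this observation into an exact law. Let $\lambda_s$ be the expected number of workers with score $s$, and let $H$ be the total entropy of independent Poisson variables with these means. If $H$ exceeds the uncertainty of the key, all answers are recovered. If it falls short, the histogram is useless (Theorem 1). No competence assumption or parametric worker model is needed. A corresponding law holds when the report is rounded, subsampled or otherwise perturbed (Theorem 2).

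The law shows that the cost of anonymity depends on how much the workers differ. With spread-out accuracies, $O(M)$ anonymous workers suffice, which is fewer than the $M\ln M$ named workers in the guarantee of Li et al. With statistically identical workers, the threshold is $\exp(\Theta(M^{1/3}))$. No crowd needs more than this order, and answer sheets designed without knowledge of the key cannot do with less (Theorem 3).

Our results concern what the data determine. We do not give a polynomial-time algorithm for finding the key.

## 2 Problem Setting

There are $M$ questions with $K\ge2$ options each, and $N$ workers. A *key* is a vector $x\in\{1,\dots,K\}^M$, and $g$ is the true key. Worker $i$ gives answer $r_{ij}$ to question $j$. Our only assumption on the crowd is that the answers are independent and
$$\Pr(r_{ij}=k)\ge\eta\quad\text{for all } i,j,k,$$
for a constant $\eta>0$. These probabilities may depend arbitrarily on $i$, $j$ and $g$, and the requester need not know them.

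Dependence through latent variables is covered by conditioning on them. For example, workers may collude in any way, provided that each answer is afterwards replaced by a uniformly random option with probability $K\eta$.

The score of worker $i$ under a key $x$, and the histogram $n(x)$ of that key, are given by
$$S_i(x)=\#\{j:r_{ij}=x_j\},\qquad n_s(x)=\#\{i:S_i(x)=s\}\quad(0\le s\le M).$$
The requester observes all answers and a *report* $y$. The report is drawn from a known distribution $W(\cdot\mid n(g))$ on a countable set. It is *exact* if $y=n(g)$.

The requester also has a prior $P$ on keys, fixed before the answers are seen. It may be uniform, or it may come from an aggregation method run on another batch of workers. The uncertainty of the key is
$$h=\ln\frac1{P(g)}.$$
For the uniform prior, $h=M\ln K$.

Throughout, $K$ and $\eta$ are fixed and $M\to\infty$. "With high probability" (w.h.p.) means with probability $1-o(1)$. Error terms are uniform over crowds, keys and priors.

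## 3 Anonymous Performance Constraint

### 3.1 Score Histogram as a Constraint

Given an exact report, we look for a key of largest prior probability that satisfies
$$n(x)=y.\tag{1}$$

Let $\lambda_s=\mathbb E\,n_s(g)$, where the expectation is over the answers. Let $\psi(t)$ be the entropy of the Poisson distribution with mean $t$. Define
$$H=H(\lambda)=\sum_s\psi(\lambda_s),\qquad D=\sum_s\ln(1+\lambda_s).$$
The function $\psi$ is continuous and increasing, with $\psi(0)=0$ and $\psi(t)=\frac12\ln(2\pi et)+o(1)$ as $t\to\infty$. Hence $H=D/2+O(M)$. Also, $\psi(t)\le\varepsilon/4+C_\varepsilon\ln(1+t)$ for every $\varepsilon>0$. Thus $H\ge\varepsilon M$ implies $D\ge\varepsilon'M$ for some $\varepsilon'>0$ depending only on $\varepsilon$.

### 3.2 Theoretical Justification

**Theorem 1.** *Fix $\varepsilon>0$, and let the report be exact.*

*(a) If $H\ge h+\varepsilon M$, then w.h.p. every solution $x\ne g$ of (1) has $P(x)<P(g)$. In particular, if $H\ge M\ln K+\varepsilon M$, then w.h.p. $g$ is the only solution.*

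*(b) Suppose that $g$ is drawn from a product prior $P=\prod_jP_j$, independently of the answers. If $H\le h-\varepsilon M$ w.h.p., then every estimator based on the answers and the report gets an expected fraction of at most*
$$\frac1M\sum_j\max_kP_j(k)+o(1)$$
*of the questions right.*

The bound in (b) is attained by ignoring the data. The independence assumption there says that $P$ already contains whatever the crowd's behavior reveals about the key.

We need some notation for the proof. If two keys differ on $d$ questions, their *distance* is $d$ when $K\ge3$, and $\min(d,M-d)$ when $K=2$. Given $\delta\in(0,1/2)$, two keys are *far* if their distance is at least $\delta M$, and *near* otherwise. The number $V_\delta$ of keys near a given key is at most $e^{a(\delta)M}$ for large $M$, where $a(\delta)\to0$ as $\delta\to0$.

Let $\Pi_\lambda$ be the law of independent Poisson counts with means $\lambda_s$. Put
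$$W_\lambda(y)=\sum_n\Pi_\lambda(n)W(y\mid n),\qquad J=\ln\frac{W(y\mid n(g))}{W_\lambda(y)}.\tag{2}$$

The following lemma is the core of the paper. It says that all far keys behave as if their reports were fresh samples from one common distribution. We prove it in the appendix.

**Lemma 1.** *Fix $\delta$ and $C$. Suppose that either the report is exact and $H\le CM$, or the report is arbitrary and $N\le\exp(M^{1/5})$. There is a distribution $R$ on reports, not depending on $g$, with the following properties.*

*(i) For each fixed set $A$ of keys far from $g$, w.h.p.*
$$\sum_{x\in A}P(x)W(y\mid n(x))\le e^{o(M)}P(A)R(y).$$

*(ii) W.h.p., $W(y\mid n(g))=e^{J+o(M)}R(y)$. For an exact report, $J=H+o(M)$ w.h.p.*

*Proof of Theorem 1.* (a) First let $K=2$ and consider the complement of $g$. It satisfies (1) only if $\sum_iS_i(g)=NM/2$. This sum consists of $NM$ independent Bernoulli variables with parameters in $[\eta,1-\eta]$, so the event has probability $o(1)$.

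For every other key $x\ne g$, and any $K$, Claim 1 in the appendix gives
$$\Pr(n(x)=n(g))\le e^{-\eta^2D/6}.\tag{3}$$
If $D\ge12\eta^{-2}M\ln K$, a union bound finishes the proof. Otherwise $H=O(M)$, so Lemma 1 applies.

Since $H\ge\varepsilon M$, we have $D\ge\varepsilon'M$. Choose $\delta$ with $a(\delta)<\eta^2\varepsilon'/6$. Then (3) and a union bound exclude all near keys other than $g$. By Lemma 1, the far solutions of (1) have total prior probability at most
$$e^{o(M)}R(y)=e^{-H+o(M)}<e^{-h}=P(g).$$
This proves (a).

(b) We have $h\le2M\ln K$ with probability at least $1-K^{-M}$. So Lemma 1 applies, conditionally on $g$, for a set of keys $g$ of probability $1-o(1)$. Choose $\delta$ with $a(\delta)<\varepsilon/4$. Let $x'$ be a sample from the posterior given the answers and the report.

We first show that $x'$ is far from $g$. By Lemma 1(ii), w.h.p.
$$P(g)W(y\mid n(g))\le e^{-\varepsilon M/2}R(y).\tag{4}$$
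Given the answers, the left side is the joint probability of $(g,y)$. Sum it over the keys $g$ that are near $x'$ and satisfy (4), then average over $x'$ and sum over $y$. It follows that
$$\Pr(\text{(4) holds and }x'\text{ is near }g)\le V_\delta e^{-\varepsilon M/2}=o(1).$$

Next, let $e_k$ be the $k$th unit vector, and set
$$T(g,x)=\sum_j\langle e_{g_j}-P_j,\ e_{x_j}-P_j\rangle.$$
Fix $\tau>0$. Let $A$ be the set of keys $x$ that are far from $g$ and have $T(g,x)>\tau M$. For $x\sim P$, the summands are independent, centered and bounded by 2 in absolute value. Hoeffding's inequality gives $P(A)\le e^{-\tau^2M/8}$.

The normalizing constant of the posterior, $Z(y)=\sum_xP(x)W(y\mid n(x))$, is the law of $y$ given the answers. Therefore $\Pr(Z(y)<R(y)/M)\le1/M$. Together with Lemma 1(i), this shows that the posterior probability of $A$ is at most $e^{o(M)}P(A)=o(1)$ w.h.p. Hence $\mathbb E\,T(g,x')\le\tau M+o(M)$.

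Let $\hat P_j$ be the posterior law of $g_j$. Since $g$ and $x'$ are conditionally independent posterior samples,
$$\mathbb E\sum_j\|\hat P_j-P_j\|^2=\mathbb E\,T(g,x').$$
As $\tau$ is arbitrary, this quantity is $o(M)$. No estimator answers question $j$ correctly with probability above
$$\mathbb E\max_k\hat P_j(k)\le\max_kP_j(k)+\mathbb E\|\hat P_j-P_j\|.$$
Averaging over $j$ and applying the Cauchy–Schwarz inequality proves (b). □

## 4 Noisy Reports and Performance Regularization

### 4.1 The Histogram as a Regularizer

For an inexact report, we follow Li et al. (2020) in turning the constraint into a penalty:
$$\hat g\in\arg\min_x\ \bigl[-\ln P(x)-\ln W(y\mid n(x))\bigr].\tag{5}$$
This estimator uses no model of the workers. Its threshold is given by the quantity $J$ in (2).

**Theorem 2.** *Fix $\varepsilon>0$. Let $W$ be arbitrary and let $N\le\exp(M^{1/5})$.*

*(a) If $J\ge h+\varepsilon M$ w.h.p., then the distance between $\hat g$ and $g$ is $o(M)$ w.h.p.*

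*(b) If $g$ is drawn as in Theorem 1(b) and $J\le h-\varepsilon M$ w.h.p., then the conclusion of Theorem 1(b) holds.*

For $K=2$, part (a) is up to flipping all the answers, by our definition of distance.

*Proof.* Fix any $\delta$. By Lemma 1, the sum of $P(x)W(y\mid n(x))$ over far keys is at most $e^{o(M)}R(y)$. The term for $g$ equals $e^{J-h+o(M)}R(y)$, which is larger. Thus $\hat g$ is near $g$, proving (a).

For (b), Lemma 1(ii) again gives (4). The rest of the proof of Theorem 1(b) did not use exactness. □

### 4.2 Thresholds for Common Reports

| Report | Value of $J$, up to $o(M)$, w.h.p. |
|---|---|
| Exact histogram | $H(\lambda)$ |
| Counts in score bands, with band means $\bar\lambda$ | $H(\bar\lambda)$ |
| Each worker is counted with probability $\rho$ | $H(\lambda)-H((1-\rho)\lambda)$ |
| Outsiders add Poisson counts with means $\mu$ | $H(\lambda+\mu)-H(\mu)$ |
| Each score is raised by one with probability $\rho$ | $H(\lambda)+H(\lambda^+)-H(\rho\lambda)-H((1-\rho)\lambda)$ |

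*Table 1: All perturbations are independent, and $\lambda^+_s=(1-\rho)\lambda_s+\rho\lambda_{s-1}$.*

To verify Table 1, write $n=n(g)$. In the last row, the numbers $u_s$ of scores raised from $s$ are determined by $n$ and $y$. The splitting property of Poisson variables gives
$$J=\ln\Pi_{\rho\lambda}(u)+\ln\Pi_{(1-\rho)\lambda}(n-u)-\ln\Pi_\lambda(n)-\ln\Pi_{\lambda^+}(y).$$
In the first four rows, $J$ equals, respectively,
$$-\ln\Pi_\lambda(n),\qquad-\ln\Pi_{\bar\lambda}(y),\qquad\ln\frac{\Pi_{(1-\rho)\lambda}(n-y)}{\Pi_\lambda(n)},\qquad\ln\frac{\Pi_\mu(y-n)}{\Pi_{\lambda+\mu}(y)}.$$
If $n$ had law $\Pi_\lambda$, each vector above would have the law at which it is evaluated. By Claim 5, a deviation of $\varepsilon M$ from the tabulated value would then have probability $e^{-\Omega(M)}$. By Claim 4, it has probability $o(1)$ for the actual crowd.

We can also add independent noise, from a fixed integer distribution of finite entropy, to each count. Two-sided geometric noise, for example, makes the histogram differentially private [Dwork *et al.*, 2006]. In this case $\ln W(y\mid n)\ge-O(M)$ w.h.p., and
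$$W_\lambda(y)\le\max_n\Pi_\lambda(n)\le e^{-D/2+O(M)}.$$
Thus $J\ge H-O(M)$ w.h.p.

## 5 Consequences

### 5.1 How Many Workers Does a Diverse Crowd Need?

Call a crowd *diverse* if, for constants $\ell,c>0$, there is an interval of length $\ell M$ in which every subinterval of length $\sqrt M$ contains the expected scores of at least $cN/\sqrt M$ workers.

**Corollary 1.** *There is a constant $C=C(K,\eta,\ell,c)$ such that, for every diverse crowd with $N\ge CM$, the true key is w.h.p. the only solution of (1).*

*Proof.* By the local estimate (8) in the appendix, $\lambda_s\ge c'N/M$ throughout the interval, for a constant $c'>0$. Hence $H\ge(\ell M-1)\psi(c'N/M)$. This exceeds $2M\ln K$ for large $C$, and Theorem 1(a) applies. □

The linear order is necessary when $h=\Omega(M)$ in the setting of Theorem 1(b), because $D\le N$. By Section 4.2, a linear number of diverse workers also suffices for recovery to distance $o(M)$ from a histogram with geometric noise.

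The theorems give exact constants as well. Suppose that half of the $M$ binary questions are easy. Their answers are known, and the workers' probabilities of solving them are equally spaced in $[0.5,0.9]$. On the other half, the key is uniform and everybody guesses. No aggregation of the answers alone can beat chance on this half.

Let $N=\beta M$. The expected scores are equally spaced over an interval of length $M/5$, and their variances divided by $M$ vary continuously along it. By the local central limit theorem, $\lambda_s\to5\beta$ inside this interval and $\lambda_s\to0$ outside it, apart from $o(M)$ boundary scores where $\lambda_s=O(1)$. So the threshold for recovering every hard answer is
$$\tfrac15\psi(5\beta)=\tfrac12\ln2,\qquad\text{that is,}\qquad\beta\approx0.42.$$

Now raise each score by one with probability $\rho$. By Table 1, the limit of $J/M$ tends to $\frac1{10}\ln\frac1{\rho(1-\rho)}$ as $\beta\to\infty$. For all sufficiently large $\beta$, almost every answer is recovered if $\rho(1-\rho)<1/32$, and nothing is gained if $\rho(1-\rho)>1/32$. A larger crowd therefore overcomes noise in the counts, but need not overcome noise in the individual scores.

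### 5.2 How Many Workers Does an Arbitrary Crowd Need?

Define
$$L_\eta=\left(\frac{9M\ln^2K}{8\eta(1-\eta)}\right)^{1/3}.$$

**Corollary 2.** *Fix $\varepsilon\in(0,1)$. For every crowd with $\ln N\ge(1+\varepsilon)L_\eta$, the true key is w.h.p. the only solution of (1). If $K=2$ or $\eta=1/K$, there is a crowd for which, with a uniformly random key and $\ln N\le(1-\varepsilon)L_\eta$, no estimator has expected accuracy above $1/K+o(1)$.*

*Proof.* Put $v_0=\eta(1-\eta)M$. The definition of $L_\eta$ says that
$$\tfrac23\sqrt{2v_0}\,L_\eta^{3/2}=M\ln K.\tag{6}$$
Adding workers cannot decrease $H$. The first statement thus follows from Claim 6 and Theorem 1(a).

For the second statement, let all workers guess uniformly when $\eta=1/K$. When $K=2$, let them choose the first option with probability $1-\eta$, whatever the truth is. In both cases, under every key, all scores have the same law, with variance $v_0$. Apply Claim 6 and Theorem 1(b). □

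For uniform guessers on binary questions, the threshold is $\ln N\sim\bigl(\tfrac92M\ln^22\bigr)^{1/3}$.

### 5.3 Can Designed Answer Sheets Do Better?

Let $N^*$ be the smallest number of distinct answer sheets for which all $K^M$ keys have different histograms. This is the *multiset dimension* [Simanjuntak *et al.*, 2017] of the Hamming graph, which is the hypercube when $K=2$.

**Theorem 3.** $\ (4^{-1/3}-o(1))L_{1/K}\le\ln N^*\le(4^{1/3}+o(1))L_{1/K}$.

*Proof.* Fix $N$ sheets and draw the key uniformly. Every score has law $\mathrm{Bin}(M,1/K)$, so the counts have the same means $\lambda_s$ as for uniform guessers. A nonnegative integer variable with mean $t$ has entropy at most
$$\ln(1+t)+t\ln(1+1/t)\le\ln(1+t)+\min(1,\sqrt t).$$
If all histograms differ, subadditivity of entropy gives
$$M\ln K\le D+\sum_s\min(1,\sqrt{\lambda_s}).$$
The right side increases with $N$. At $\ln N=(1-\varepsilon)4^{-1/3}L_{1/K}$, it is $((1-\varepsilon)^{3/2}+o(1))M\ln K$ by Claim 6 and (6). This proves the lower bound.

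For the upper bound, take $N$ uniformly random sheets, where $4\mid N$ and $\ln N\sim(1+\varepsilon)4^{1/3}L_{1/K}$. They are distinct w.h.p. Apply the product bound of Claim 1, and evaluate it by Claim 6 with $\lfloor N/K^2\rfloor$ workers and $M-2$ questions. Two different keys that are not binary complements have equal histograms with probability at most
$$\exp\bigl(-(2(1+\varepsilon)^{3/2}-o(1))M\ln K\bigr).$$
A union bound covers all such pairs.

Finally, let $K=2$ and write the sheets as bit vectors. With probability $1/2$, they contain an odd number of ones in total. Since $N$ is even, $\sum_iS_i(x)$ is then odd for every key $x$. It cannot equal the even number $NM/2$, so no key has the same histogram as its complement. □

## 6 Related Work

The performance constraint and performance regularization are due to Li et al. (2020). With named scores, the problem is a form of coin weighing or Mastermind. There, $\Theta(M/\ln M)$ designed or uniformly random sheets are necessary and sufficient [Erdős and Rényi, 1963; Chvátal, 1983]. Sharp thresholds for the related pooled data problem were proved by Scarlett and Cevher (2017) and El Alaoui et al. (2019). Named scores also underlie reconstruction attacks [Dinur and Nissim, 2003] and attacks on leaderboards [Blum and Hardt, 2015]. All these works know which query produced which value. Against the $M/\ln M$ benchmark, anonymity costs a logarithmic factor for diverse crowds and a stretched exponential for identical workers.

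The closest work without this correspondence concerns unlabeled sensing and shuffled regression. Unnikrishnan et al. (2018) showed that $2M$ generic real measurements determine an $M$-dimensional vector even when their order is lost. Pananjady et al. (2018) and Hsu et al. (2017) studied Gaussian designs, including the signal-to-noise ratio needed for recovery. Azadkia and Balabdaoui (2024) estimate the vector by matching the population law of the responses. These approaches do not give our thresholds. Scores take only $M+1$ values, so the genericity argument fails, and for uniform guessers every key has the same population law. We know of no earlier recovery threshold for anonymous test scores.

The multiset dimension was introduced by Saenpholphat (2009) and Simanjuntak et al. (2017). We are not aware of an earlier determination of its growth rate for hypercubes.

Several ingredients of our proofs are classical. We extract fair coins from independent variables as in the Bernoulli part method [McDonald, 1979], and our common reference law is a two-part code [Rissanen, 1978]. The passage from Lemma 1 to a threshold follows information-spectrum arguments [Verdú and Han, 1994]. All-or-nothing transitions for other noiseless discrete observations were proved by Niles-Weed and Zadik (2021). The new ingredient is Lemma 1 itself, which holds uniformly over crowds, priors and reports.

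## 7 Conclusion

We determined when anonymous performance information reveals the true answers. For every crowd with some independent noise, the answer is decided by comparing the Poisson entropy of the score histogram with the uncertainty of the key. The number of workers required ranges from linear to $\exp(\Theta(M^{1/3}))$, according to the spread of their accuracies.

Two limitations remain. The report must be derived from scores on the same questions, and we know of no efficient method for solving (1) or (5). The exact constant in Theorem 3 is also open.

## A Proofs

### A.1 Switches

A *switch for $x$* is a pair of questions, together with two joint answers to them that earn 0 and 2 points under $x$. It *preserves* a key $x'$ if the two joint answers earn equally many points under $x'$. There are two constructions.

- If $x_j\ne x'_j$ and $x_l=x'_l$, use $(x_j,x_l)$ and $(x'_j,k)$ with $k\ne x_l$.
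- If $K\ge3$ and the keys differ at both $j$ and $l$, use $(x_j,x_l)$ and a joint answer that matches neither key on either question.

Thus two different keys admit such a switch unless they are binary complements. Two far keys admit $q=\lfloor\delta M/2\rfloor$ switches on disjoint pairs of questions.

Each of the two joint answers has probability at least $\eta^2$. We may therefore generate a worker's answers on a switch as follows. With probability $2\eta^2$ the switch is *live*, and a fair coin selects one of the two joint answers. Otherwise, the answers come from the residual distribution. These choices are independent across workers and across disjoint switches.

**Claim 1.** *Let $x\ne g$ not be the binary complement of $g$. Choose a switch for $g$ that preserves $x$. Let $\tau_t$ be the expected number of workers whose true score on the other $M-2$ questions is $t$. Then*
$$\Pr(n(x)=n(g))\le\prod_t(1+\eta^2\tau_t)^{-1/2}\le e^{-\eta^2D/6}.$$

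*Proof.* Let $k_t$ count the workers with a live switch and true score $t$ on the other questions. Reveal everything except their coins. This fixes $n(x)$.

Let $u_t$ of these $k_t$ workers gain two points. The $u_t$ are conditionally independent $\mathrm{Bin}(k_t,1/2)$ variables, and $n_s(g)$ is a fixed number plus $u_{s-2}-u_s$. By induction on $s$, the equation $n(g)=n(x)$ determines every $u_s$. The largest atom of $\mathrm{Bin}(k,1/2)$ is at most $(1+k)^{-1/2}$. The probability in question is thus at most $\mathbb E\prod_t(1+k_t)^{-1/2}$.

The occupancy counts of independently thrown balls are negatively associated, even if the balls have different laws [Dubhashi and Ranjan, 1998]. In particular, the expectation of a product of nonnegative decreasing functions of the separate counts is at most the product of the expectations. With $\nu=\mathbb Ek_t=2\eta^2\tau_t$, we have
$$\mathbb E\frac1{1+k_t}=\int_0^1\mathbb E\,z^{k_t}\,dz\le\frac{1-e^{-\nu}}\nu\le\frac1{1+\nu/2}.$$
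Jensen's inequality now gives the first bound.

For the second bound, $\lambda_s\le\tau_s+\tau_{s-1}+\tau_{s-2}$ implies $D\le3\sum_t\ln(1+\tau_t)$. Also, $\ln(1+\eta^2\tau_t)\ge\eta^2\ln(1+\tau_t)$ by concavity. □

### A.2 A Common Reference Law

In this subsection, $\ln N\le M^{0.35}$ and $M$ is sufficiently large. Put
$$m=\lfloor\eta^2q/2\rfloor,\qquad w=\lceil M^{1/4}\rceil,\qquad\theta=\exp(-M^{0.45}).$$
Let $Y$ be twice a $\mathrm{Bin}(m,1/2)$ variable. Define the grid
$$G=\{z\in\{0,\dots,M-2m\}:z\bmod2w\in\{0,1\}\},$$
which has at most $2M^{3/4}$ points. Call a histogram $n$ *light* if $\sum_s\ln(1+n_s)\le2M^{6/5}$.

The next claim represents almost every score as a grid point plus an independent copy of $Y$. Since the grid is sparse, the conditional law of the whole histogram then has a short description.

**Claim 2.** *Let $x$ be equal to $g$ or far from $g$. On an enlarged probability space there is a $\sigma$-field $\mathcal F$ that determines a set $B$ of exceptional workers, their scores under $x$, and points $Z_i\in G$ for $i\notin B$, such that:*

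1. *Given $\mathcal F$, the variables $S_i(x)-Z_i$, $i\notin B$, are independent copies of $Y$.*
2. *Membership in $B$ and the points $Z_i$ are generated independently across workers, and $\Pr(i\in B)\le\theta$.*
3. *If $x$ is far from $g$, then $\mathcal F$ determines all true scores $S_i(g)$.*

*Proof.* Take $q$ disjoint switches for $x$, preserving $g$ if $x$ is far from $g$. We treat each worker separately.

A worker with fewer than $2m$ live switches is declared exceptional, and all of that worker's answers are revealed. This has probability at most $e^{-\eta^2q/4}$. For any other worker, reveal everything except the coins of the first $2m$ live switches. This ensures property 3, and it leaves
$$S_i(x)=b+2X,$$
where $b$ is known and $X\sim\mathrm{Bin}(2m,1/2)$.

We use the following fact. If $U$ is a sum of independent Bernoulli variables with variance $v$, then
$$|\Pr(U\equiv a\bmod w)-1/w|\le e^{-8v/w^2}\quad\text{for all }a.\tag{7}$$
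This follows by Fourier inversion from $|\mathbb Ee^{\mathrm itU}|\le e^{-v(1-\cos t)}$.

Write $X=X_1+X_2$ with independent $\mathrm{Bin}(m,1/2)$ summands. Let
$$\mathcal A=\{a\in\mathbb Z\cap[m/4,3m/4]:(b+2a)\bmod2w\in\{0,1\}\}.$$
This is one residue class modulo $w$, restricted to an interval.

If $X_1\in\mathcal A$, then $X\in[m/4,7m/4]$. Given any such value of $X$, the variable $X_1$ is hypergeometric with variance at least $7m/128$. Every hypergeometric law is the law of a sum of independent Bernoulli variables [Vatutin and Mikhailov, 1982]. Hence (7) gives, for all $t$,
$$\Pr(X_1\in\mathcal A,\ X=t)\le(1/w+\gamma)\Pr(X=t),\qquad\gamma=e^{-7m/(16w^2)}.$$
By (7) and Hoeffding's inequality, we also have $\Pr(X_1\in\mathcal A)\ge1/w-\gamma-2e^{-m/8}$. Since $m/w^2=\Omega(\sqrt M)$, it follows that
$$\Pr(X=t)\ge(1-\theta/2)\Pr(X=t\mid X_1\in\mathcal A)\quad\text{for all }t.$$

We can thus generate $X$ by using the conditional law on the right with probability $1-\theta/2$, and a residual law otherwise. In the first case, reveal $Z_i=b+2X_1\in G$. The remainder $2X_2$ is an independent copy of $Y$. In the second case, declare the worker exceptional and reveal the score. The total probability of being exceptional is at most $\theta$. □

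In what follows, $k_z$ is the number of workers $i\notin B$ with $Z_i=z$.

**Claim 3.** *There is a distribution $Q$ on count vectors, depending only on $M$ and $m$, with the following property. For each $x$ as in Claim 2, there is an event $E_x$ of probability at least $1-\exp(-M^{1.01})$ such that*
$$\Pr(E_x,\ n(x)=n\mid\mathcal F)\le\exp(M^{0.96})\,Q(n)\quad\text{for all light }n.$$
*Moreover, if $E_x$ holds and $n(x)$ is light, then $\sum_z\ln(1+k_z)\le3M^{0.95}$.*

*Proof.* Let $E_x$ be the event that both of the following hold:

- $|B|\le M^{0.6}$.
- Whenever $k_z\ge M^3$, each of the scores $z+2\lfloor m/2\rfloor+2a$, $0\le a<w$, occurs at least $k_z/M$ times under $x$.

The first condition fails with probability at most $(N\theta)^{M^{0.6}}\le\exp(-M^{1.05}/2)$. In the second condition, each of the $k_z$ workers obtains each listed score with probability $\Omega(M^{-1/2})$. By Chernoff's bound and a union bound, it fails with probability at most $e^{-M^2}$.

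The listed scores are distinct for different $z\in G$. Therefore, on $E_x$,
$$\sum_z\ln(1+k_z)\le4|G|\ln M+\frac1w\sum_s\ln(1+n_s(x)).$$
This is at most $3M^{0.95}$ when $n(x)$ is light.

We define $Q$ by an experiment.

1. For each $z\in G$ independently, choose $k_z\ge0$ with probability $1/((k_z+1)(k_z+2))$.
2. Draw $k_z$ independent scores with the law of $z+Y$.
3. Add a uniformly chosen histogram containing at most $M^{0.6}$ workers.

There are at most $(M+2)^{M^{0.6}}$ choices in step 3.

Suppose that the conditional probability in the claim is positive. Then $|B|\le M^{0.6}$ and $\sum_z\ln(1+k_z)\le3M^{0.95}$. By Claim 2, the law of $n(x)$ given $\mathcal F$ is one component of the mixture $Q$. Its weight is at least
$$2^{-|G|}\exp(-6M^{0.95})(M+2)^{-M^{0.6}}\ge\exp(-M^{0.96}).\qquad\square$$

**Claim 4.** *If $n(g)$ is light w.h.p., there is an event $E'$ of probability $1-o(1)$ such that*
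$$\Pr(E',\ n(g)=n)\le\exp(M^{0.97})\,\Pi_\lambda(n)\quad\text{for all }n.$$

*Proof.* Use Claims 2 and 3 with $x=g$, and put $\kappa_z=\mathbb Ek_z$. We omit coordinates with $\kappa_z=0$. Stirling's formula and $\ln t\le t-1$ give
$$-\ln\Pi_\kappa(k)\le\sum_z\left[\frac{(k_z-\kappa_z)^2}{\kappa_z}+1+\ln(1+k_z)\right].$$
Each $k_z$ is a sum of independent indicators, so $\mathrm{Var}(k_z)\le\kappa_z$. By Markov's inequality, Claim 3 and $N\theta=o(1)$, the event
$$E'=\{B=\emptyset,\ \Pi_\kappa(k)\ge\exp(-M^{0.96})\}$$
has probability $1-o(1)$.

Let $F_k$ be the law of the histogram obtained by drawing $k_z$ copies of $z+Y$ for each $z$. Then
$$\Pr(E',\ n(g)=n)\le\exp(M^{0.96})\sum_k\Pi_\kappa(k)F_k(n)=\exp(M^{0.96})\,\Pi_{\lambda'}(n),$$
where $\lambda'_s=\sum_z\kappa_z\Pr(z+Y=s)$, by Poisson splitting.

The number $\lambda'_s$ is the expected count of nonexceptional workers with score $s$. Hence $\lambda'_s\le\lambda_s$ and $\sum_s(\lambda_s-\lambda'_s)\le N\theta\le1$. This gives $\Pi_{\lambda'}(n)\le e\,\Pi_\lambda(n)$. □

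### A.3 Entropy Estimates

**Claim 5.** *Let $u\sim\Pi_\mu$, where $\mu$ has at most $M+2$ coordinates. For each fixed $\varepsilon>0$, uniformly in $\mu$,*
$$\Pr\bigl(|\ln\Pi_\mu(u)+H(\mu)|>\varepsilon M\bigr)\le e^{-\Omega(M)}.$$

*Proof.* Let $U$ be Poisson with mean $t$ and mass function $p$. Put $\xi=-\ln p(U)-\frac12\ln(1+t)$. Since $\max p=O((1+t)^{-1/2})$, the variable $\xi$ is bounded below by an absolute constant.

Applying the Cauchy–Schwarz inequality with weights $1+(k-t)^2/(1+t)$ gives $\sum_k\sqrt{p(k)}=O((1+t)^{1/4})$. Thus $\mathbb Ee^{\xi/2}=O(1)$. The centered log-probabilities of the coordinates of $u$ are therefore independent and uniformly subexponential. Bernstein's inequality proves the claim. □

**Claim 6.** *Let $L=\ln N$ satisfy $L/\ln M\to\infty$ and $L\le M^{0.35}$. With $v_0=\eta(1-\eta)M$, every crowd has*
$$H\ge(\tfrac23-o(1))\sqrt{2v_0}\,L^{3/2}.$$
*If all true scores have the same law, with variance $v$, then*
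$$H=(\tfrac23+o(1))\sqrt{2v}\,L^{3/2},\qquad D=(2+o(1))H,$$
*and $\lambda_s\le N^{-3}$ for all but $O(\sqrt{ML})$ scores $s$.*

*Proof.* Let $S$ be one worker's score, with mean $\mu$ and variance $v\ge v_0$. For integers $s$ with $|s-\mu|=o(M)$, we show that
$$cM^{-1/2}e^{-I(s)}\le\Pr(S=s)\le e^{-I(s)},\qquad I(s)=(1+o(1))\frac{(s-\mu)^2}{2v},\tag{8}$$
with an absolute constant $c>0$.

Put $\Lambda(t)=\ln\mathbb Ee^{tS}$, choose $t$ with $\Lambda'(t)=s$, and set $I(s)=ts-\Lambda(t)$. The inequality $|\Lambda'''|\le\Lambda''$ gives $t=o(1)$ and the stated form of $I(s)$.

We have $\Pr(S=s)=e^{-I(s)}\Pr_t(S=s)$, where $\Pr_t$ is the exponentially tilted law. Under this law, $S$ is a sum of independent Bernoulli variables with integer mean $s$. Such a sum has its mode at its mean [Darroch, 1964]. By Chebyshev's inequality, the mode has probability at least $cM^{-1/2}$. This proves (8).

Suppose that all scores have the same law. If $|s-\mu|>\sqrt{2ML}$, Hoeffding's inequality gives $\lambda_s\le N^{-3}$. These scores contribute $o(1)$ to both $H$ and $D$. For the remaining scores, (8) gives
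$$\ln(1+\lambda_s)=\max\left(0,\ L-\frac{(s-\mu)^2}{2v}\right)+o(L).$$
Summing yields $D=(\frac43+o(1))\sqrt{2v}\,L^{3/2}$ and $H=D/2+O(\sqrt{ML})$.

In a general crowd, at least $N/(M+1)$ workers have expected scores in one unit interval $[\mu,\mu+1)$. For $|s-\mu|\le\sqrt{2v_0L}$, applying (8) to these workers gives
$$\ln\lambda_s\ge L-\frac{(s-\mu)^2}{2v_0}-o(L).$$
Summing $\psi(\lambda_s)$ over these scores proves the lower bound. □

### A.4 Proof of Lemma 1

We first check that Section A.2 applies. In the exact case, $H\le CM$ forces $\ln N\le M^{0.35}$. Otherwise, Claim 6 applied to a subcrowd would give $H=\Omega(M^{1.025})$. Also, Jensen's inequality gives
$$\mathbb E\sum_s\ln(1+n_s(g))\le D=O(M),$$
so $n(g)$ is light w.h.p. In the other case, $N\le\exp(M^{1/5})$ makes every histogram light. In both cases, w.h.p., every key $x$ with $W(y\mid n(x))>0$ has a light histogram.

Define
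$$R(y)=\sum_nQ(n)W(y\mid n).$$
We place the auxiliary variables of Claim 2 for all keys on one probability space, by drawing them independently given the answers.

(i) Let $x$ be far from $g$. Its $\sigma$-field $\mathcal F$ determines $n(g)$. Given $\mathcal F$, the report is therefore independent of $n(x)$ and $E_x$. With the convention $0/0=0$, Claim 3 gives
$$\mathbb E\left[\mathbf 1_{E_x}\mathbf 1_{\{n(x)\text{ light}\}}\frac{W(y\mid n(x))}{R(y)}\right]\le\exp(M^{0.96}).$$
All events $E_x$ hold simultaneously with probability at least $1-K^M\exp(-M^{1.01})$. Multiply the display by $P(x)$, sum over $x\in A$, and apply Markov's inequality. This proves (i) with the factor $M\exp(M^{0.96})$.

(ii) Apply Claim 3 with $x=g$, and Claim 4. Restricted to an event of probability $1-o(1)$, the law of $y$ is bounded by $\exp(M^{0.97})R$ and also by $\exp(M^{0.97})W_\lambda$.

The set of reports with $R(y)<\exp(-M^{0.99})W_\lambda(y)$ has $R$-measure at most $\exp(-M^{0.99})$. It therefore has actual probability $o(1)$. The same argument applies with $R$ and $W_\lambda$ exchanged. Hence $|\ln R(y)-\ln W_\lambda(y)|\le M^{0.99}$ w.h.p., which is the first assertion.

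For an exact report, $J=-\ln\Pi_\lambda(n(g))$. Claims 4 and 5 show that $\Pr(|J-H|>\varepsilon M)=o(1)$ for every fixed $\varepsilon>0$. This is the second assertion. □
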